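# Floors and Ceilings: The Seed Length of Discrete Sampling with an NP-Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many random bits are needed to draw one sample from a set of about $2^k$ states, given an NP-oracle and black-box access to the set. Hashing-based samplers such as PAWS bound the probability of every state from below and from above. We show that the upper bound doubles the randomness. An explicit sampler gives every state probability $\Omega(2^{-k})$ with $k+O(\sqrt{k\log n}+\log n)$ bits, where $n$ is the dimension. If every state must also have probability $O(2^{-k})$, then $2k-O(\log n)$ bits are necessary. This holds for adaptive feasibility queries on polynomially many copies of the model, and for arbitrary NP queries when $k\le n/5$. We determine the trade-off between the two cases up to lower-order terms, and give a formula for the optimal seed length of weighted sampling.

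## 1 Introduction

An NP-oracle suffices to sample from a succinctly described set, almost uniformly [2] or exactly uniformly [3]. Random parity constraints made this approach practical [4, 5]. The PAWS algorithm of Ermon et al. [1] extends it to weighted models, by embedding the distribution into a set and projecting that set at random.

These samplers offer two different guarantees. A *floor* says that no state is much less likely than it should be. A *ceiling* says that no state is much more likely. Chakraborty et al. [5] prove a floor, and Ermon et al. name the ceiling as one of their improvements on that work. What does the ceiling cost?

Later work has reduced the number of oracle calls and the independence of the hash functions [6]. We consider the length of the random seed. In test generation, for example, the seed is the name of a test. One wants every valid test to have a name, and no test to have too many. A set of $2^k$ states needs seeds of $k$ bits. A random projection seems to need twice that: $k$ bits to choose a hash function and $k$ more to choose a cell.

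The closest earlier results concern *language compression* [7], where each member of a set must have some short description. Buhrman, Fortnow and Laplante [8] obtained distinguishing programs of length $2k+O(\log n)$ for all members, and of length about $k$ for most members. Buhrman, Laplante and Miltersen [9] showed that the factor two is necessary for deterministic programs with membership queries. Buhrman, Lee and van Melkebeek [10] then removed it using nondeterminism, reaching length $k+O((\sqrt k+\log n)\log n)$. One might therefore expect an NP-oracle to remove the factor two from sampling as well.

We prove that it does so for the floor alone, and that the ceiling brings the factor back. Up to lower-order terms, **a floor together with a ceiling of $2^{-j}$ costs $k+j$ random bits**. The lower bound assumes nothing about hashing. It covers every black-box sampler, including those that query many copies of the model at once, as in [3]. To our knowledge, it is the first bound of this kind to exceed $k$ by a constant factor. Its proof uses the symmetry argument behind Clarkson's algorithm for linear programming [11, 12]. The matching sampler builds on the hybrid argument of [10, 13], and turns the existence of a short description into a probability within a constant factor of uniform.

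## 2 Setup and Problem Definition

Let $\mathcal X=\{0,1\}^n$ with $n\ge2$, and let $K=2^k$ for an integer $1\le k\le n$. Logarithms are to base 2. A set $S\subseteq\mathcal X$ has *scale* $K$ if $K/2\le|S|\le K$. The sampler is told $K$ free of charge, just as PAWS is told the result of its subroutine COMPUTEK. Weights are treated in Section 4.

**Definition 1.** A *term* is a pair $(U,V)$ of disjoint subsets of $\mathcal X$, and its *width* is $|U|+|V|$. A set $S$ satisfies it if $U\subseteq S$ and $V\cap S=\emptyset$. A *query* is any collection of terms, and is answered "yes" if $S$ satisfies one of them. A query is *positive* if $V=\emptyset$ in all its terms.

A positive query of width $c$ asks whether $c$ copies of the model are feasible under arbitrary side constraints. General queries capture an NP machine with oracle $S$, with one term for each accepting path. Witnesses can be found by prefix search.

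**Definition 2.** A *sampler* with *seed length* $r$ assigns a decision tree to each seed $z\in\{0,1\}^r$. Internal nodes are queries, and leaves are labelled by states or by the failure symbol $\perp$. If the trees have depth at most $q$ and the terms have width at most $c$, the sampler has *cost* $m=qc\ge1$. We write $\pi_S(x)$ for the fraction of all seeds that output $x$ on $S$.

Our lower bounds allow unlimited computation. Our samplers are *efficient*: they run in polynomial time with an NP-oracle, make only positive queries, and output only members of $S$ or $\perp$.

## 3 Seed Length by Project, Starve, and Rescue

The argument has three parts. Section 3.1 implements the usual **projection** with about $2k$ bits. Section 3.2 shows that if a sampler with a shorter seed obeys a ceiling, then adding a few states to $S$ can **starve** one of its members. Section 3.3 shows that without a ceiling, starved states can be **rescued** at little cost. Section 3.4 combines these results.

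### 3.1 Project: Parity Constraints from a Short Seed

We use two standard hash families. Both are linear over $\mathbb F_2$.

**Proposition 1.** *For every $t\ge1$ there are explicit families $\mathcal H_t$ and $\mathcal G_t$ of maps $\mathcal X\to\{0,1\}^t$, drawn with $t$ and $2t+O(\log n)$ bits, respectively. Two distinct states collide with probability at most $(n-1)2^{-t}$ under $\mathcal H_t$, and at most $2^{1-t}$ under $\mathcal G_t$.*

*Proof.* For $\mathcal H_t$, evaluate $\sum_i x_iy^{i-1}$ at a random $y\in\mathbb F_{2^t}$. A nonzero polynomial of degree less than $n$ has at most $n-1$ roots. For $\mathcal G_t$, apply $\mathcal H_{t+\lceil\log n\rceil}$, multiply by a random field element, and keep $t$ bits. The evaluation and the truncated product each cause a collision with probability at most $2^{-t}$. $\square$

**Lemma 1.** *Fix $\epsilon\in(0,1)$, and let $P$ be the least power of two with $P\ge n/\epsilon$. An efficient sampler with seed length $2k+\log P$ satisfies*
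$$\frac{1-\epsilon}{KP}\le\pi_S(x)\le\frac1{KP}\qquad\text{whenever } |S|\le K,\ x\in S.$$

*Proof.* This is the projection step of PAWS with a different hash family. Draw $h\in\mathcal H_k$ and $u\in\{0,1\}^k$. If the cell $S\cap h^{-1}(u)$ has at most $P$ members, draw an index from $\{1,\dots,P\}$ and output the member with that index, if there is one. Otherwise fail.

For each $h$, the cell contains $x$ with probability $1/K$. The expected number of other members of $S$ that collide with $x$ is less than $n$. By Markov's inequality, there are $P$ or more with probability at most $\epsilon$. $\square$

### 3.2 Starve: From a Ceiling to a Missing State

Consider an adversary who wants to prevent the output $x$. It can redirect the seeds that currently output $x$ by adding states to $S$, but other seeds may then take their place. The ceiling lets it deal with half of all possible replacements in a single step.

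**Lemma 2.** *Suppose a sampler with positive queries and cost $m$ satisfies $2^{-n}<\pi_S(x)\le\beta$ for every $S$ of scale $K$ and every $x\in S$. Then*
$$r\ge\log(K/\beta)-\log(32m^2n).$$

The floor assumed here only asks the sampler to beat blind guessing.

*Proof.* We may assume $r<\log(K/\beta)$, so $r<2n$. Put
$$\Lambda=\lfloor\beta2^r\rfloor\ge1,\qquad L=2\Lambda,\qquad T=4mn,\qquad a=1+2TLm. \tag{1}$$
On a set of scale $K$, each member is output by at most $\Lambda$ seeds. We show that $a\le K/2$ leads to a contradiction. It follows that $K\le32m^2n\Lambda$, which proves the lemma.

*Step 1: traces.* Consider the run of a seed on a set $S$. Choose one satisfied term for each "yes" answer, and call the union $W\subseteq S$ of these terms a *trace*. Then $|W|\le m$. Since the queries are positive,
$$\text{the run is the same on every } S' \text{ with } W\subseteq S'\subseteq S. \tag{2}$$

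Let $F_z$ be a trace of the run of $z$ on the full set $\mathcal X$. By averaging, some state $x$ is output on $\mathcal X$ by at most $2^{r-n}$ seeds. Fix this $x$, and call those seeds *stuck*. Also fix a set $S_0$ of size $K/2$, and write $[A]=S_0\cup\{x\}\cup A$.

*Step 2: halving.* Make a list of all pairs $(z,W)$, where $z$ is a seed and $W$ is a set of at most $m$ states. The list has at most $2^r(2^n+1)^m<2^T$ entries.

In one round, draw $L$ entries $(z_1,W_1),\dots,(z_L,W_L)$ independently and uniformly from the current list, and let $A=W_1\cup\dots\cup W_L$. Keep an entry $(z,W)$ only if
$$z\notin\{z_1,\dots,z_L\}\quad\text{and}\quad z\text{ outputs }x\text{ on }[A\cup W]. \tag{3}$$

To bound the fraction kept, draw one more entry. Call one of the $L+1$ draws *lucky* if its seed differs from the other $L$ seeds and outputs $x$ on $[W_1\cup\dots\cup W_{L+1}]$. This set has scale $K$, since $1+(L+1)m\le a$. Hence at most $\Lambda$ draws are lucky. The last draw satisfies (3) exactly when it is lucky. By symmetry, this has probability at most $\Lambda/(L+1)<1/2$.

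Some choice of the $L$ entries therefore keeps less than half of the list. Making such choices, we empty the list in at most $T$ rounds. Let $A_1,\dots,A_T$ be the unions from these rounds, with unused ones empty. Let $F$ be the union of $F_z$ over all seeds drawn.

*Step 3: the starving set.* Define
$$S=S_0\cup\{x\}\cup A_1\cup\dots\cup A_T\cup F. \tag{4}$$
At most $a$ states have been added to $S_0$, so $S$ has scale $K$. Suppose $z$ outputs $x$ on $S$, with trace $W$. The entry $(z,W)$ was removed in some round $t$. Since $W\subseteq[A_t\cup W]\subseteq S$, property (2) shows that $z$ outputs $x$ on $[A_t\cup W]$. The entry must therefore have been removed because $z$ was drawn.

But then $F_z\subseteq S$, so by (2) the seed $z$ has the same output on $S$ as on $\mathcal X$. Thus $z$ is stuck. This gives $\pi_S(x)\le2^{-n}$, a contradiction. $\square$

Property (2) fails for queries that can test non-membership. We restore it inside a sparse random subset of $\mathcal X$ and obtain the following lemma, proved in the Appendix.

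**Lemma 3.** *Suppose a sampler with arbitrary queries and cost $m$ satisfies $0<\pi_S(x)\le\beta$ for every $S$ of scale $K$ and every $x\in S$. Then*
$$r\ge\min\{\log(K/\beta),\ (n-k)/2\}-\log(70m^2n^2).$$

### 3.3 Rescue: A Floor with Half the Randomness

We now replace universal hashing by extractors, which have much shorter seeds.

**Definition 3.** A map $E:\{0,1\}^n\times\{0,1\}^d\to\{0,1\}^b$ is a *strong $(h,\eta)$-extractor* if the following holds for every set $C$ with $|C|\ge2^h$. For independent uniform $X\in C$ and $Y\in\{0,1\}^d$, the pair $(Y,E(X,Y))$ is within total variation distance $\eta$ of uniform.

**Proposition 2.** *Polynomial-time strong extractors exist with either of the following parameters, provided $h\le n$.*

*(a) [14] For any fixed $\gamma>0$: $h=(1+\gamma)b+O(\log(n/\eta))$ and $d=O(\log(n/\eta))$.*

*(b) [15] $h=b+2\log(1/\eta)+O(1)$ and $d=O(\log^3(n/\eta))$.*

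With so few hash functions, all the cells that contain a given state can be overcrowded. Algorithm 1 uses this overcrowding to identify the state.

Let $b=\lceil\sqrt{k\log n}+c_0\log n\rceil$, for a large constant $c_0$. When $k\ge5b$, Proposition 2(a) gives a strong $(2b,\frac1{20n})$-extractor $E$ with $b$ output bits and $D=2^d=\mathrm{poly}(n)$ seeds. The bound on $D$ does not depend on $c_0$, so we may assume $2^b\ge256n^2D$. Put
$$J=\lfloor k/b\rfloor-2,\qquad t=k-Jb<3b.$$
For $y=(y_1,\dots,y_J)$ and $v=(v_1,\dots,v_J)$, define the cell
$$S(y,v)=\{x\in S: E(x,y_l)=v_l\text{ for }l=1,\dots,J\}.$$

**Algorithm 1** Sampling with a floor

```
 1: procedure ISOLATE(C, s)
 2:    draw g from G_{s+2} and u from {0,1}^{s+2}
 3:    return the first x in C with g(x) = u, or ⊥ if there is none

 4: procedure FLOOR(S, k)
 5:    if k < 5b then return ISOLATE(S, k)
 6:    draw y, v and a fair coin
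 7:    if heads then return ISOLATE(S(y,v), t+6)              /* project */
 8:    draw g from G_{t+4} and u from {0,1}^{t+4}             /* rescue  */
 9:    draw i from {1,...,J} and τ from {1,...,D}
10:    Q ← the pairs (y',v') such that S(y,v) contains a state
           with g-value u when (y_i,v_i) is replaced by (y',v')
11:    C ← the x in S with (y',E(x,y')) in Q for at least τ seeds y'
12:    return ISOLATE(C, 2b)
```

The sets $Q$ and $C$ are never listed. Membership in $C$ is witnessed by at most $D+1$ members of $S$, so Line 12 needs only positive NP queries. The index $i$ is drawn with $\lceil\log J\rceil$ bits, and the algorithm fails if it is out of range.

**Lemma 4.** FLOOR *is an efficient sampler with seed length $k+O(\sqrt{k\log n}+\log n)$. It satisfies $\pi_S(x)\ge2^{-11}/K$ whenever $|S|\le K$ and $x\in S$.*

*Proof.* ISOLATE uses $3s+O(\log n)$ bits. If $|C|\le2^s$, a given member of $C$ collides with no other member with probability at least $1/2$. It is therefore returned with probability at least $2^{-s-3}$. This settles the case $k<5b$. Otherwise the seed length is $Jb+Jd+O(b)$, as claimed.

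Fix $x\in S$. Call a cell *crowded* if it has more than $2^{t+6}$ members. If the cell of $x$ is crowded for at most half of the choices of $y$, then Line 7 returns $x$ with probability at least
$$\tfrac12\cdot\tfrac12\cdot2^{-Jb}\cdot2^{-t-9}=2^{-11}/K.$$

Suppose instead that it is crowded for more than half. Say that a cell *passes* if it contains a state with $g$-value $u$, for $g,u$ as in Line 8. Let $H_i$ be the probability that $S(y,v)$ passes when $v_l=E(x,y_l)$ for $l\le i$ and all other choices are random. By a union bound,
$$H_0\le K2^{-Jb}2^{-t-4}=1/16.$$
In a crowded cell, the number of states with $g$-value $u$ has mean $\mu\ge4$ and second moment at most $\mu+2\mu^2$. Such a cell passes with probability at least $\mu^2/(\mu+2\mu^2)\ge4/9$. Hence $H_J\ge2/9$, and some index $i$ satisfies $H_i-H_{i-1}\ge1/(8n)$.

For this $i$, write $e=((y_l)_{l\ne i},(v_l)_{l>i},g,u)$. Let $Q_e$ be the set in Line 10 when $v_l=E(x,y_l)$ for all $l<i$, and let $\delta_e$ be its density. Define
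$$\sigma_e(x')=|\{y':(y',E(x',y'))\in Q_e\}|.$$
Then $\mathbb E_e[\sigma_e(x)/D-\delta_e]=H_i-H_{i-1}$. The quantity in brackets is at most 1. Thus, with probability at least $1/(16n)$ over $e$,
$$\sigma_e(x)/D\ge\delta_e+1/(16n). \tag{5}$$

When (5) holds, fewer than $2^{2b}$ states $x'$ have $\sigma_e(x')\ge\sigma_e(x)$. Otherwise the test $Q_e$ would contradict the extractor property for the set of these states. So if $\tau=\sigma_e(x)$, then $x\in C$ and $|C|<2^{2b}$.

Now multiply the probabilities of tails, the correct index, event (5), the correct $v_1,\dots,v_{i-1}$, the correct $\tau$, and the return of $x$ by ISOLATE. Since $(i+1)b\le k-b$,
$$\pi_S(x)\ge\frac12\cdot\frac1{2n}\cdot\frac1{16n}\cdot2^{-(i-1)b}\cdot\frac1D\cdot2^{-2b-3}\ge\frac{2^b}{512n^2DK}\ge\frac1{2K}.\qquad\square$$

### 3.4 Main Results: The Price of a Ceiling

**Theorem 1.** *Let $j$ be an integer with $0\le j\le k$.*

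*(a) There is an efficient sampler with seed length*
$$k+j+O\big(\sqrt{(k-j)\log n}+\log n\big)$$
*such that $2^{-14}/(nK)\le\pi_S(x)\le2^{-j}$ for every $S$ of scale $K$ and every $x\in S$.*

*(b) Suppose a sampler of cost $\mathrm{poly}(n)$ satisfies $2^{-n}<\pi_S(x)\le2^{-j}$ for all such $S$ and $x$. If its queries are positive, or if $k\le n/5$, then its seed length is at least $k+j-O(\log n)$.*

*Proof.* Part (b) follows from Lemmas 2 and 3, because $k\le n/5$ implies $(n-k)/2\ge k+j$.

For (a), the case $j=0$ is Lemma 4. Otherwise spend $2j$ bits on $h\in\mathcal H_j$ and $u\in\{0,1\}^j$. Run FLOOR on $S\cap h^{-1}(u)$ with parameter $k'=\min\{n,\ k-j+\lceil\log 2n\rceil\}$. A state $x\in S$ lies in this cell with probability $2^{-j}$, which gives the ceiling. Given that it does, Markov's inequality shows that the cell has at most $2^{k'}$ members with probability at least $1/2$. Hence $\pi_S(x)\ge2^{-j-1}2^{-11-k'}\ge2^{-14}/(nK)$. $\square$

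At the two ends of the trade-off, the factor $n$ in the floor can be removed. Lemma 4 does this for $j=0$. At the other end we obtain the seed length of almost-uniform generation.

**Corollary 2.** *Fix $\epsilon\in(0,\frac12]$ and $\gamma>0$, and let $k\le n-2$. Consider samplers satisfying*
$$\frac{1-\epsilon}{|S|}\le\pi_S(x)\le\frac{1+\epsilon}{|S|}\qquad\text{whenever }|S|\le K,\ x\in S.$$
*There is an efficient one with seed length $(2+\gamma)k+O(\log^3n)$. Every one of cost $\mathrm{poly}(n)$ needs $2k-O(\log n)$ bits, provided its queries are positive or $k\le n/5$.*

This sampler needs only an upper bound on $|S|$, so its seed also pays for estimating the size. The proof is in the Appendix.

**Remark 1.** The lower bounds concern the worst-case seed length for one sample. They do not bound the expected number of bits read, or the cost per sample after randomized preprocessing.

**Remark 2.** The black-box restriction matters. Given deterministic approximate counts, the sampler of Corollary 2 needs only $k+O(1)$ bits. Such counts are available from a $\Sigma_2^p$-oracle [16]. For sets described by small circuits, they are also available from an NP-oracle under a circuit hardness assumption [17]. Our bound shows that no relativizing argument achieves this saving with an NP-oracle.

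## 4 Weighted Models

Now let $p(x)=w(x)/Z$, where $0\le w\le1$ and $Z=\sum_xw(x)$. Following [1], group the states of positive weight into buckets
$$\mathcal B_i=\{x:2^{-i-1}<w(x)\le2^{-i}\}.$$
A *profile* specifies which buckets are nonempty and gives a scale $K_i$ for each. Sums and maxima below range over these buckets. The sampler is told the profile. A positive term may now require the weights of its states to lie in prescribed sets of positive numbers.

Let $\hat Z$ be the least power of two with $\hat Z\ge\sum_iK_i2^{-i}$, and put $p_i=2^{-i}/\hat Z$. Then
$$\hat Z/8<Z\le\hat Z,\qquad \sum_iK_ip_i\le1,\qquad p_i/2<p(x)<8p_i\ \text{ for }x\in\mathcal B_i.$$
Define
$$r_1=\max_i\log K_i,\qquad r_2=\max_i\log(K_i/p_i).$$

**Theorem 3.** *Let $1\le\kappa\le\mathrm{poly}(n)$. Consider all weight functions with a given profile in which every $p_i>4\kappa2^{-n}$.*

*(a) For fixed $\epsilon\in(0,\frac12)$, an efficient sampler with seed length $r_2+O(\log n)$ succeeds with probability $\Omega(1/n)$. Conditioned on success, its output probabilities are within a factor $1/(1-2\epsilon)$ of $p$.*

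*(b) A sampler of cost $\mathrm{poly}(n)$ with $p/\kappa\le\pi\le\kappa p$ needs $r_2-O(\log n)$ bits, provided its queries are positive or $r_2\le2n/5$.*

*(c) For the floor $\pi\ge2^{-15}p$ alone, $r_1-1$ bits are necessary, and an efficient sampler uses $r_1+O(\sqrt{r_1\log n}+\log n)$ bits.*

*Proof.* (a) The numbers $K_ip_i$ are powers of two with sum at most 1. A prefix code therefore selects bucket $i$ with probability $K_ip_i$, using $\log(1/(K_ip_i))$ bits when it does so. Apply Lemma 1 to that bucket, and accept its output $x$ with probability $\lfloor P2^iw(x)\rfloor/P$. This uses $\log(K_i/p_i)+2\log P$ bits in all. Since $2^iw(x)>1/2$ and $2/P\le\epsilon$,
$$(1-2\epsilon)\frac{w(x)}{P\hat Z}\le\pi(x)\le\frac{w(x)}{P\hat Z}.$$
Both claims follow.

(b) Let $i$ attain $r_2$. The bound on the $p_l$ gives $\sum_lK_l<2^{n-2}$. Fix all other buckets, with their weights, inside one half of the cube. Let $\mathcal B_i$ be an arbitrary set of scale $K_i$ in the other half, with constant weight $2^{-i}$. We obtain a sampler for sets in dimension $n-1$, with floor $p_i/(2\kappa)>2^{-(n-1)}$ and ceiling $8\kappa p_i$. Apply Lemma 2 or Lemma 3. For the latter, $\log K_i\le r_2/2\le n/5$ gives $(n-1-\log K_i)/2\ge r_2-1/2$.

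(c) Every state of the largest bucket needs its own seed, which gives the lower bound. For the upper bound, there are at most $n$ buckets. Let $\ell$ be the least power of two with $\ell\ge n$, and give bucket $i$ exactly $\lceil\ell K_ip_i\rceil$ of $2\ell$ slots. Draw a slot and run FLOOR on its bucket, if it has one. For $x\in\mathcal B_i$, Lemma 4 gives $\pi(x)\ge2^{-12}p_i\ge2^{-15}p(x)$. $\square$

## 5 Conclusions

A random projection spends about $k$ bits on a hash function and $k$ bits on a cell. We showed that black-box samplers cannot avoid this total if they bound every probability from both sides. If only a floor is required, almost half of it can be saved. For a weighted model, a state costs its information content plus the logarithm of the size of its bucket, and the most expensive state determines the seed length. Two gaps remain: the square-root term in Lemma 4, and the restriction $k\le n/5$ for queries that test non-membership.

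## A Appendix: Proofs

*Proof of Lemma 3.* Suppose the bound fails. Keep the parameters (1), and put
$$R=2^r,\qquad G=(n+1)a+3,\qquad B=2TKRm.$$
The assumed upper bound on $r$ gives $r<n$ and
$$a+G\le35m^2n^2\Lambda\le K/2,\qquad 2^n\ge64m^2nKR^2=8BR. \tag{6}$$
Fix orderings of all states, seeds and terms, and a set $S_0$ of size $K/2$. We will use the principle that short advice cannot locate many members of a sparse random set, as in the analysis of random oracles with advice [18].

*Step 1: growth rules.* Run all $R$ seeds on a set $S$, and select the first satisfied term $(U,V)$ at each "yes" answer. Let $\mathrm{Neg}(S)$ be the union of the selected sets $V$. It is disjoint from $S$ and has at most $Rm$ members.

For $Y\supseteq S_0\cup A$, define the *$Y$-sequence of $A$* as follows. Start at $S_0\cup A$. From the current set $A'$, add the first member of $\mathrm{Neg}(A')\cap Y$, and stop when there is none.

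A *rule* consists of a starting set and a map $S\mapsto\mathrm{Next}(S)\subseteq\mathcal X\setminus S$. We use two kinds.

1. For each $A$ with $|A|\le a$, start at $S_0\cup A$ and let $\mathrm{Next}=\mathrm{Neg}$.
2. For each tuple $(x,A_1,\dots,A_T,F)$ with $|A_t|\le Lm$ and $|F|\le TLm$, start at the set (4). On any superset $S$ of size at most $K$, some seed outputs $x$, by hypothesis. Let $W(S)$ be the union of the selected sets $U$ in the run of the first such seed. Let $\mathrm{Next}(S)$ consist of $\mathrm{Neg}(S)$ and all sets $\mathrm{Neg}(A')\setminus S$, where $A'$ occurs in the $S$-sequence of $\{x\}\cup A_t\cup W(S)$ for some $t$.

Each of these $S$-sequences has at most $K$ sets, so $|\mathrm{Next}(S)|\le Rm(1+TK)\le B$. There are at most $2(2^n+1)^a\le2^{(n+1)a+1}$ rules.

A *chain* for a rule is a sequence of states added to its starting set one at a time, each taken from $\mathrm{Next}$ of the current set. By (6), the current set has scale $K$ throughout any chain of length at most $G$. Each rule has at most $B^G$ chains of length $G$.

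*Step 2: a sparse universe.* Let $\Omega$ contain $S_0$, and each other state independently with probability $1/(2B)$. The rules do not depend on $\Omega$, and a chain consists of distinct states outside $S_0$. The probability that $\Omega$ contains a chain of length $G$, for any rule, is therefore at most $2^{(n+1)a+1-G}=1/4$.

Also, $|\Omega|$ dominates a binomial variable with mean at least $4R$, by (6). Chebyshev's inequality gives $\mathbb P[|\Omega|\le R]\le4/9$. We may thus fix an $\Omega$ with $|\Omega|>R$ that contains no chain of length $G$.

*Step 3: a positive sampler.* Delete from the queries every term with $V\cap\Omega\ne\emptyset$, and replace each remaining $(U,V)$ by $(U,\emptyset)$. Call the result the *shadow sampler*. It satisfies (2).

Call $S\subseteq\Omega$ *closed* if $\mathrm{Neg}(S)\cap\Omega=\emptyset$. The two samplers have identical runs on closed sets. Indeed, a shadow "yes" on a subset of $\Omega$ is an original "yes". Conversely, each term selected in an original run on a closed set survives the deletion.

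For $A\subseteq\Omega$ with $|A|\le a$, let $\mathrm{cl}(A)$ be the last set in the $\Omega$-sequence of $A$. It is closed. It also has scale $K$, because the added states form a chain for a rule of the first kind.

*Step 4: starving a state.* Since $|\Omega|>R$, some $x\in\Omega$ is output by no shadow run on $\Omega$. Let $F_z$ be a trace of the shadow run of $z$ on $\Omega$.

Repeat Step 2 of Lemma 2, listing only sets $W\subseteq\Omega$ and taking $[A]=\mathrm{cl}(\{x\}\cup A)$. That step uses only that $[A]$ is a function of $A$, contains $x$, and has scale $K$. It produces $A_1,\dots,A_T,F\subseteq\Omega$.

Follow the corresponding rule of the second kind, adding a member of $\mathrm{Next}(S)\cap\Omega$ as long as one exists. This stops after fewer than $G$ steps, at a closed set $S$ of scale $K$. Put $W=W(S)$. Every set $A'$ in the $S$-sequence of $\{x\}\cup A_t\cup W$ now satisfies
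$$\mathrm{Neg}(A')\cap\Omega=\mathrm{Neg}(A')\cap S.$$
That sequence therefore equals the $\Omega$-sequence, and
$$W\subseteq[A_t\cup W]\subseteq S\qquad\text{for every }t. \tag{7}$$

Let $z$ be the first seed that outputs $x$ on $S$. Since $S$ is closed, $W$ is a trace of its shadow run. By (2) and (7), $z$ outputs $x$ on each closed set $[A_t\cup W]$. So $(z,W)$ was removed from the list because $z$ was drawn. Then $F_z\subseteq S\subseteq\Omega$, and the shadow run of $z$ on $\Omega$ also outputs $x$. This contradicts the choice of $x$. $\square$

*Proof of Corollary 2.* On sets of scale $K$, the guarantee gives $2^{-n}<\pi_S(x)\le3/K$. The lower bound follows from Lemmas 2 and 3. For the upper bound, we implement the reduction from sampling to counting [2] with few random bits.

*Step 1: counting.* Put $\theta=\epsilon/12$, $\xi=\theta/(8n)$ and $\eta=\xi/(8n)$. Call an estimate *accurate* if its relative error is at most $\xi$. Proposition 2(b) gives an integer $\Delta=O(\log n)$ and strong $(i+\Delta,\eta)$-extractors $E_i$ with $i$ output bits, for $1\le i\le k-\Delta$.

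To count a set $C$ of size at most $K$, draw one extractor seed $y$ and one string $v\in\{0,1\}^k$. Let $X_i$ be the number of $x\in C$ for which $E_i(x,y)$ equals the first $i$ bits of $v$, and let $X_0=|C|$. Return $2^iX_i$ for the least $i$ with $X_i\le2^{\Delta+2}$, or 1 if there is none. This needs polynomially many queries.

If $|C|\le2^{\Delta+2}$, the answer is exact. Otherwise, for each $i$ with $|C|\ge2^{i+\Delta}$, the extractor property gives
$$\mathbb E\,\big|2^iX_i/|C|-1\big|\le2\eta.$$
By Markov's inequality and a union bound, all these estimates are accurate with probability at least $3/4$. In that event the largest such $i$ has $X_i\le2^{\Delta+2}$, so the returned estimate is accurate. We have used $k+O(\log^3n)$ bits.

*Step 2: amplification.* Following [19], apply an $(h,1/8)$-extractor from Proposition 2(a) to a longer random string. Run Step 1 on its output for every extractor seed, and take the median. Fewer than $2^h$ strings can make at least half of the runs inaccurate, since $1/2>1/4+1/8$. Thus, for $\delta\ge2^{-O(n)}$, failure probability $\delta$ costs
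$$(1+\gamma)k+\log(1/\delta)+O(\log^3n) \tag{8}$$
bits.

*Step 3: sampling.* Draw a string $\rho$ for the counter with $\delta=\theta/(2n)$. Use this same string to estimate the number of members of $S$ with any given prefix. By a feasibility query, make the estimate zero when there are none and at least 1 otherwise.

Divide $[0,1)$ recursively between the two extensions of each prefix, in proportion to their estimates. This assigns an interval $I_x$ to each $x\in S$. For a fixed $x$, all $2n$ estimates along its path are accurate with probability at least $1-\theta$. In that case,
$$(1-\theta)/|S|\le|I_x|\le(1+\theta)/|S|.$$
With $k+O(1)$ fresh bits, draw a point from a uniform grid of spacing at most $\theta/K$, and find the interval $I_x$ containing it.

Finally, reuse the whole seed, padded if necessary, to compute an estimate $\hat N$ of $|S|$ with $\delta=\theta/K$. By (8), a total of $(2+\gamma)k+O(\log^3n)$ bits suffices. Output $x$ if $|I_x|\le4/\hat N$, and fail otherwise.

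When $\hat N$ is accurate, this test accepts all intervals of length at most $(1+\theta)/|S|$ and rejects all those longer than $8/|S|$. The event that $\hat N$ is inaccurate contributes at most $\theta/|S|$ in either direction, however it is correlated with the other choices. Given $\rho$, the grid point falls in $I_x$ with probability within $\theta/|S|$ of $|I_x|$. Hence
$$(1-\theta)(1-2\theta)-\theta\ \le\ |S|\,\pi_S(x)\ \le\ (1+2\theta)+\theta(8+\theta)+\theta.$$
Both bounds lie within $12\theta=\epsilon$ of 1. $\square$
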